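\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\F}{\mathbb{F}}
\newcommand{\MEM}{\mathtt{MEM}}
\newcommand{\VAL}{\mathtt{VAL}}
\newcommand{\post}{\mathrm{Post}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\laff}{\ensuremath{L^{\mathrm{Aff}}}}
\newcommand{\ton}{{\bullet}}
\newcommand{\toff}{{\circ}}

\begin{document}
\title{Polynomial-Time Automata Learning with an Inductive Teacher of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial-Time Learning with an Inductive Teacher}
\institute{}
\maketitle

\begin{abstract}
The \emph{incomplete but inductive teacher} (IdMAT) of Stan, Pommellet and Jacquot accepts any language in a target class, such as the inductive invariants of a parameterized system. The known learners for such teachers call SAT solvers and have no polynomial bound. We group into \emph{classes} the words that the teacher declares equivalent, and call \emph{growth} the number of classes up to a given word length. We prove that a growth bound admits a polynomial-time learner if and only if it is polynomial. The classes may be non-regular and infinite in number. Our learner \laff{} uses linear algebra only, and both the number and the size of its hypotheses are polynomial in the size of the smallest target DFA. Its main step expresses the unknown membership of a long word as a sum modulo 2 of the memberships of shorter words. For systems of polynomial growth, it follows that \emph{regular model checking} reduces to reachability in finite instances, in time polynomial in the sizes of the system and of its smallest regular invariant. Our hypotheses are intersections of xor automata. Simpler hypotheses fail: DFAs force superpolynomial time unconditionally, and so do single xor automata unless $\mathrm{P}=\mathrm{NP}$.
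\end{abstract}

\section{Introduction}

In \emph{regular model checking} (RMC), the configurations of a parameterized system are words and its steps are given by a transducer. One proves that the initial set $S_0$ cannot reach the bad set $S_b$ by exhibiting a regular \emph{inductive invariant}: a language that contains $S_0$, avoids $S_b$, and is closed under steps. If the least invariant $\post^*(S_0)$ or the greatest invariant $\overline{\pre^*(S_b)}$ is regular, Angluin's algorithm $L^*$~\cite{Angluin87} learns it in time polynomial in its size~\cite{CHLR17}. The hard case arises when the small invariants lie strictly between the two.

\begin{example}\label{ex:tokens}
We vary the running example of~\cite{SPJ26}. A word over $\{\ton,\toff\}$ is a track, and each $\ton$ is a token. A step moves one token a cell to the right and another a cell to the left, into distinct free cells. Let $S_0=\ton(\toff\toff)^*\ton$ and $S_b=\ton\toff(\toff\toff)^*\ton\toff$. Then
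\[
\post^*(S_0)=\{\toff^a\ton\toff^{2b}\ton\toff^a\mid a,b\ge0\},\quad
\pre^*(S_b)=\{\toff^a\ton\toff^{2b+1}\ton\toff^{a+1}\mid a,b\ge0\}.
\]
Neither is regular. Yet ``the positions of the tokens have an odd sum'' is an invariant with a four-state DFA.
\end{example}

Stan, Pommellet and Jacquot~\cite{SPJ26} designed the IdMAT framework for this case. When the invariants disagree on a word, their teacher does not label it, but relates it to other words by implications. Their learner $L^{\mathrm{IndA}}$ passes these implications to a SAT solver, and its table may grow exponentially. It is natural to ask when such a teacher supports the guarantee of $L^*$, namely a running time polynomial in the size of the \emph{smallest} solution.

We answer in terms of one parameter. Two words are in the same \emph{class} if the teacher gives them the same label or reports implications between them in both directions. The \emph{growth} of the teacher counts the classes up to each length. In Example~\ref{ex:tokens} the growth is polynomial, although almost no word receives a label. There are infinitely many classes, as is usual in RMC because steps preserve length. A learner must therefore choose infinitely many labels so that they fit together into a regular language.

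\paragraph{Our contributions.}
We define growth (Sec.~\ref{sec:growth}) and give a deterministic polynomial-time learner \laff{} for all teachers of polynomial growth (Sec.~\ref{sec:algo}, Theorem~\ref{th:main}). It rests on a \emph{shortening theorem}: the label of every long word is an efficiently computable linear function of the labels of shorter words (Theorem~\ref{th:short}). For RMC we then remove validity queries altogether, and compute an invariant in polynomial time from reachability queries on instances of polynomial size (Sec.~\ref{sec:rmc}, Theorem~\ref{th:rmc}). Finally, we show that polynomial growth cannot be relaxed to any larger growth bound, and that no learner that submits DFAs, $L^{\mathrm{IndA}}$ included, can match our result (Sec.~\ref{sec:lower}). Full proofs are in the appendices.

\subsection{Related Work}

Solver-based learners for incomplete teachers were given by Grinchtein et al.~\cite{GLP06}, Neider and Jansen~\cite{NJ13}, Moeller et al.~\cite{MWSKF23}, and Laumen et al.~\cite{LSV26}. The last of these works bounds the number of queries by $2^{O(|\Sigma|n\log n)}$ for an $n$-state solution. Stan et al.~\cite{SPJ26} bound the number of UNSAT core refinements by $n-1$, but not the work between them. The guarantee of Chen et al.~\cite{CHLR17} requires a regular set of reachable configurations. Czerner et al.~\cite{CEKW24} compute invariants within an abstraction that is fixed in advance.

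Angluin et al.~\cite{AKST97} handle adversarial ``don't know'' answers in time polynomial in the size of the set of unanswered words. Here that set is infinite. Bshouty and Owshanko~\cite{BO01} handle random omissions. Implication counterexamples come from the ICE model~\cite{GLMN14}, for which Feldman et al.~\cite{FISS20} proved exponential lower bounds with propositional invariants.

We borrow several techniques. Our table is that of multiplicity automata learning~\cite{BV96,BBBKV00}, with counterexamples analyzed in the manner of Rivest and Schapire~\cite{RS93}. Those algorithms query the function they learn, which we cannot do. Xor automata were studied as a representation of regular languages by Vuillemin and Gama~\cite{VG09}. Our use of high powers and lexicographically least words is inspired by Shirshov's work on polynomial identities~\cite{Shirshov57}. Affine hulls as invariants go back to Karr~\cite{Karr76}, and the saturation in Section~\ref{sec:rmc} is the bounded-degree polynomial calculus of Clegg et al.~\cite{CEI96}. Our lower bounds use a standard adversary argument, Angluin's approximate fingerprints~\cite{Angluin90}, and the usual list decoding of Label Cover.

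\section{Preliminaries}

\subsection{Regular languages and linear automata}

All vector spaces are over the two-element field $\F$. We identify a language with its indicator function $\Sigma^*\to\F$. The alphabet $\Sigma$ is ordered, and words of equal length are compared lexicographically.

\begin{definition}
A \emph{linear automaton} of size $N$ with outputs in a vector space $E$ consists of a row $\alpha\in\F^N$, matrices $M_a\in\F^{N\times N}$ for $a\in\Sigma$, and a column $\beta\in E^N$. It computes $W(w)=\alpha M_w\beta$, where $M_{a_1\cdots a_\ell}=M_{a_1}\cdots M_{a_\ell}$. It is a \emph{xor automaton} if $E=\F$. An \emph{affine acceptor} is a pair $(W,U)$, where $U\subseteq E$ is an affine subspace or is empty. It accepts $\{w\mid W(w)\in U\}$.
\end{definition}

An $n$-state DFA is a xor automaton of size $n$. An affine acceptor is an intersection of xor automata, one for each equation of $U$. Its language is regular, since $\alpha M_w$ takes at most $2^N$ values.

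\subsection{The IdMAT framework}

We recall the model of~\cite{SPJ26}. The teacher holds a non-empty class of \emph{target} languages and answers two kinds of queries.
\begin{itemize}
\item A \emph{membership query} $\MEM(w,A)$ takes a word and a finite set of words. The answer is $1$ if all targets contain $w$, and $0$ if none does. Otherwise $w$ is \emph{undetermined}, and the answer is a set of pairs $(w_1,w_2)$ in $(\{w\}\times A)\cup(A\times\{w\})$ such that every target containing $w_1$ contains $w_2$. We write $\MEM(w)$ for $\MEM(w,\emptyset)$.
\item A \emph{validity query} $\VAL(H)$ takes a regular language. The answer is $1$ if $H$ is a target. Otherwise it is a \emph{simple} counterexample $w$, with $\MEM(w)=1-H(w)$, or an \emph{inductive} counterexample $(w_1,w_2)\in\MEM(w_1,\{w_2\})$, with $w_1\in H$ and $w_2\notin H$.
\end{itemize}
The learner must obtain the answer $1$ from $\VAL$. All our learners are deterministic. A query costs the time needed to write it down.

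A \emph{regular transition system} (RTS) consists of regular sets $S_0,S_b$ and a length-preserving relation $\hookrightarrow$ that is regular over $\Sigma\times\Sigma$. The teacher of a safe RTS has the inductive invariants as targets. It answers $1$ on $\post^*(S_0)$ and $0$ on $\pre^*(S_b)$. For any other $w$, it lists all reachability pairs between $w$ and $A$.

\section{Teachers of Polynomial Growth}\label{sec:growth}

\subsection{Classes and growth}

Write $u\sim v$ if $u=v$, or $\MEM(u)=\MEM(v)\in\{0,1\}$, or both $(u,v)\in\MEM(u,\{v\})$ and $(v,u)\in\MEM(v,\{u\})$. We assume that $\sim$ is transitive, as it is for both teachers of~\cite{SPJ26}. It can be tested with a constant number of queries, and every target is a union of its classes.

\begin{definition}
The \emph{growth} $\gamma(\ell)$ of a teacher is the number of classes that contain a word of length at most $\ell$. For integers $n\ge2$ and $c\ge0$, the teacher is \emph{$(n,c)$-tame} if $\gamma(\ell)\le n(\ell+1)^c$ for all $\ell$, and some target has a DFA with at most $n$ states.
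\end{definition}

Using the same $n$ in both conditions only saves a parameter. The degree $c$ is a fixed constant throughout. A learner runs in \emph{polynomial time} if, at every moment, the time it has used is bounded by a polynomial in $n$, $|\Sigma|$, and the length $m$ of the longest counterexample received so far.

\subsection{Instantiating the definition}

\paragraph{Regular language separation.}
The teacher for separating $L_1$ from $L_2$ reports no pairs, so each word outside $L_1\cup L_2$ is a class. The growth is polynomial exactly when there are polynomially many such words of each length.

\paragraph{Regular model checking.}
The classes are $\post^*(S_0)$, $\pre^*(S_b)$, and the strongly connected components of the remaining configurations. The growth is polynomial for protocols with a bounded number of tokens on an otherwise idle track, once ill-formed words are declared bad. It is also polynomial when the components are determined by a fixed number of polynomially bounded integer quantities.

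\begin{example}
In Example~\ref{ex:tokens}, take distinct words of equal length whose token positions $p_1<\dots<p_k$ and $p'_1<\dots<p'_k$ have equal sums. In the first word, move right the last token with $p_i<p'_i$, and move left the first token with $p_j>p'_j$. This is a legal step and it decreases $\sum_i|p_i-p'_i|$. Hence the length, the number of tokens and the sum of their positions determine the component, and $\gamma(\ell)\le(\ell+1)^4$.
\end{example}

We call a teacher \emph{reversible} if $w_1\sim w_2$ for each of its inductive counterexamples. This covers separation, and every RTS whose steps can be undone.

\section{The \laff{} Active Learning Algorithm}\label{sec:algo}

Let $T$ be an $n$-state target. We cannot query $T$. We shall instead build a function $\varphi:\Sigma^*\to\F^d$ that we can evaluate, such that $T=\lambda\circ\varphi$ for some unknown linear form $\lambda$. If there were only $d$ classes, it would suffice to map each class to its own unit vector. Section~\ref{sec:tracker} explains how to use such a function, and Section~\ref{sec:short} builds one when there are infinitely many classes.

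\subsection{Data structures}\label{sec:tracker}

The function $\varphi$ need not be computed by any linear automaton, so a table of its values may have unbounded rank. However, a large rank reveals an equation on $\lambda$. For a matrix $A$ with entries in a vector space $E$, let $\rk A$ be the dimension of the span of its rows. For a linear form $\lambda$ on $E$, let $\lambda(A)$ be the scalar matrix obtained entry by entry.

\begin{lemma}[Appendix~\ref{prf:rank}]\label{lem:rank}
Given $R$ and a matrix $A$ over $E$ with $\dim E\le d$ and $\rk A>Rd^2$, one can compute in polynomial time a vector $z\in E\setminus\{0\}$ such that $\lambda(z)=0$ for every linear form $\lambda$ with $\rk\lambda(A)\le R$.
\end{lemma}

The \emph{tracker} for $\varphi$ with bound $R$ maintains a subspace $Z\subseteq\F^d$, initially $\{0\}$. Let $\psi(w)=\varphi(w)+Z\in\F^d/Z$. The tracker also maintains sets of words $P$ and $S$, initially $\{\varepsilon\}$, and the table $A=(\psi(ps))_{p\in P,s\in S}$. The \emph{row} of a word $u$ is $(\psi(us))_{s\in S}$.

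\paragraph{Closing the table.}
While the row of some $pa\in P\Sigma$ is outside the span of the rows of $P$, add $pa$ to $P$. As soon as $\rk A>Rd^2$, enlarge $Z$ by the vector of Lemma~\ref{lem:rank} and \emph{restart} from $P=S=\{\varepsilon\}$.

\paragraph{Building the automaton.}
A closed table yields a linear automaton $W$ indexed by $P$, with outputs in $\F^d/Z$. Here $\alpha$ is the unit vector at $\varepsilon$, $\beta_p=\psi(p)$, and row $p$ of $M_a$ expresses the row of $pa$ in terms of the rows of $P$. We say that $W$ \emph{errs} on $w$ if $W(w)\ne\psi(w)$.

\paragraph{Handling corrections.}
A \emph{correction} is a word on which $W$ errs, or a vector outside $Z$. A vector is added to $Z$, and the tracker restarts. From a word, the tracker extracts a suffix $s$ such that
\begin{equation}\label{eq:break}
\psi(pas)\ne\textstyle\sum_{q\in P}M_a[p,q]\,\psi(qs)\quad\text{for some }p\in P,\ a\in\Sigma .
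\end{equation}
It adds $s$ to $S$ and closes the table again.

\begin{lemma}[Appendix~\ref{prf:tracker}]\label{lem:tracker}
The automaton $W$ always has size at most $Rd^2+1$. The tracker can receive at most $d(Rd^2+1)$ corrections, and its total time is polynomial in $R$, $d$, $|\Sigma|$ and their length. If $\lambda\circ\varphi$ has a xor automaton of size at most $R$ and $\lambda$ vanishes on all vector corrections, then $\lambda$ vanishes on $Z$.
\end{lemma}

\subsection{Shortening long words}\label{sec:short}

One could try to add a coordinate to $\varphi$ whenever a new class appears. But the tracker's automaton grows with $d$, a larger hypothesis may only have longer counterexamples, and these bring new classes. Nothing forces this process to stop. We show that, beyond a polynomial length, new classes need no new coordinates. Call a language \emph{admissible} if it is a union of classes and has a DFA with at most $n$ states.

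\begin{theorem}[Appendix~\ref{prf:short}]\label{th:short}
There is a constant $C$, depending only on $c$, with the following property. Given $n$, an $(n,c)$-tame teacher, and a word $w$ longer than $\ell_0=Cn^5$, one can compute words $v_1,\dots,v_h$ shorter than $w$ such that
\[T(w)=T(v_1)+\dots+T(v_h)\quad\text{for every admissible }T.\]
This takes time polynomial in $n$, $|\Sigma|$ and $|w|$, and uses membership queries only.
\end{theorem}

Let $D=n+n(n+1)/2$, and define $\pi_i\in\F$ by $X^n\prod_{p=1}^n(X^p-1)=X^D+\sum_{i<D}\pi_iX^i$. A word is \emph{reducible} if it has the form $yx^Dy'$ with $x\ne\varepsilon$. Reducible words are easy to shorten.

\begin{lemma}[Appendix~\ref{prf:words}]\label{lem:power}
Every admissible $T$ satisfies $T(yx^Dy')=\sum_{i<D}\pi_iT(yx^iy')$.
\end{lemma}

A class may contain no reducible word, so we also need to exploit the absence of powers. Let $L=|w|$ and $r=n(L+1)^c$, and let $k$ be least such that $n^k>r^2$. The choice of $C$ will ensure that $k(D+1)n^3\le L$. Given $u\in\Sigma^L$, cut a prefix of $u$ into $k$ \emph{blocks} of length $(D+1)n^3$. For $1\le j\le n^3$, \emph{window} $j$ of a block is the factor of length $Dn^3$ that starts at its $j$-th position. For $\sigma,\tau\in[1..n^3]^k$, the \emph{variant} $u[\sigma\gets\tau]$ is obtained from $u$ by overwriting, in each block $i$, window $\sigma_i$ with the original content of window $\tau_i$. Note that $u[\sigma\gets\sigma]=u$.

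\begin{lemma}[Appendix~\ref{prf:words}]\label{lem:variants}
For every admissible $T$, the matrix $(T(u[\sigma\gets\tau]))_{\tau,\sigma}$ has rank at most $n^{2k}$. If $u$ is not reducible, there is a total order $\prec$ on $[1..n^3]^k$ such that $u[\sigma\gets\tau]<u$ whenever $\tau\prec\sigma$.
\end{lemma}

Number the classes that meet $\Sigma^L$ in the order in which we encounter them. Let $\varphi_L(u)\in\F^r$ be the unit vector of the class of $u$ if $|u|=L$, and $0$ otherwise. Algorithm~\ref{algo:short} maintains a space $Y$ of vectors whose labels it can express through reducible words.

Intuitively, consider the least word $u$ whose vector is outside $Y$. If $u$ is reducible, it enlarges $Y$. Otherwise its variants form a matrix that is triangular modulo $Y$, and so has rank $n^{3k}$. This far exceeds $n^{2k}$, and Lemma~\ref{lem:rank} yields a new equation. We cannot search $\Sigma^L$ for $u$, so we search the tracker's automaton and check the few values that we use.

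\begin{algorithm}[t]
\begin{algorithmic}
\State Start a tracker $(Z,W)$ for $\varphi_L$ with bound $n(L+1)$; $V\gets\emptyset$
\While{$\varphi_L(w)\notin Y$, where $Y=Z+\operatorname{span}\varphi_L(V)$}
  \If{$W$ errs on $w$} correct with $w$
  \Else
    \State $u\gets$ the least word of $\Sigma^L$ with $W(u)\notin Y/Z$
    \If{$W$ errs on $u$} correct with $u$
    \ElsIf{$u$ is reducible} add $u$ to $V$
    \ElsIf{$W$ errs on a variant of $u$} correct with that variant
    \Else
      \State Apply Lemma~\ref{lem:rank} to $(\varphi_L(u[\sigma\gets\tau])+Z)_{\tau,\sigma}$ with $R=n^{2k}$
      \State Correct with a representative of the resulting vector
    \EndIf
  \EndIf
\EndWhile
\State Find $V'\subseteq V$ with $\varphi_L(w)\in Z+\sum_{v\in V'}\varphi_L(v)$
\State \Return the words obtained by applying Lemma~\ref{lem:power} to each $v\in V'$
\end{algorithmic}
\caption{Shortening a word $w$ of length $L>\ell_0$.}\label{algo:short}
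\end{algorithm}

Applying Theorem~\ref{th:short} recursively, once per length and class, gives the function we wanted.

\begin{corollary}[Appendix~\ref{prf:phi}]\label{cor:phi}
Let $d=n(\ell_0+1)^c$. One can simulate an oracle $\varphi:\Sigma^*\to\F^d$ such that every admissible language equals $\lambda\circ\varphi$ for some linear form $\lambda$. The time is polynomial in $n$, $|\Sigma|$, and the number and length of the words evaluated.
\end{corollary}

\subsection{The learning loop}

Algorithm~\ref{algo:main} keeps a set $X$ of words that must belong to $T$. Since $\lambda$ equals $1$ on $\varphi(X)$, it equals $1$ on the affine hull of $\varphi(X)$. The hypothesis accepts the words that $W$ sends into this hull. Each counterexample then either corrects $W$ or raises the dimension of the hull.

\begin{algorithm}[t]
\begin{algorithmic}
\State Start a tracker $(Z,W)$ for the oracle $\varphi$ of Corollary~\ref{cor:phi} with bound $n$; $X\gets\emptyset$
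\Loop
  \State $U\gets$ the affine hull of $\varphi(X)$ in $\F^d/Z$; $H\gets(W,U)$
  \State Ask $\VAL(H)$
  \If{the answer is $1$} \Return $H$
  \ElsIf{$W$ errs on a word of the counterexample} correct with that word
  \Else{} add to $X$ the word of the counterexample that is outside $H$
  \EndIf
\EndLoop
\end{algorithmic}
\caption{The learning algorithm \laff{}, for a given $n$.}\label{algo:main}
\end{algorithm}

\subsection{Termination and correctness}

When $n$ is unknown, \laff{} tries the values $2,4,8,\dots$ in turn.

\begin{theorem}[Appendix~\ref{prf:main}]\label{th:main}
Fix $c$. Without being given $n$, \laff{} finds a target of any $(n,c)$-tame teacher in polynomial time. It asks $n^{O(c+1)}$ validity queries, on affine acceptors of size $n^{O(c+1)}$, whatever the length of the counterexamples. For reversible teachers, the same bounds can be met with xor automata as hypotheses.
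\end{theorem}

\section{Regular Model Checking in Polynomial Time}\label{sec:rmc}

Theorem~\ref{th:main} leaves validity queries to the teacher, and its time bound depends on the counterexamples returned. When the RTS is given, we can remove both costs.

\begin{theorem}[Appendix~\ref{prf:rmc}]\label{th:rmc}
Fix $c$. Let an RTS be given by nondeterministic automata with at most $t$ states each, and suppose that its teacher is $(n,c)$-tame. Without being given $n$, and using membership queries only, one can compute an inductive invariant in time polynomial in $n$, $t$ and $|\Sigma|$. It is an affine acceptor of size $n^{O(c+1)}$, and its correctness can be checked in polynomial time without any query.
\end{theorem}

Intuitively, the statement ``$\lambda\circ W$ is an invariant'' is an infinite system of quadratic equations in $\lambda$. Their span has polynomial dimension, and a basis comes from short words. Once $W$ is right on these words, the system has a solution. We do not solve it: its consequences of degree at most two already define an invariant.

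The membership queries concern words of polynomial length. Whenever reachability in an instance can be decided in time polynomial in its size, as for a bounded number of tokens, the whole computation is polynomial and needs no oracle.

\section{Lower Bounds}\label{sec:lower}

All the hard teachers below are RTS teachers.

\subsection{Polynomial growth is the limit}

\begin{theorem}[Appendix~\ref{prf:growth}]\label{th:growth}
Let $g\ge1$ be a non-decreasing integer function. Consider the teachers over a binary alphabet that have a regular target and growth at most $g$. They admit a learner running in time polynomial in $m$ and the size of the smallest target DFA if and only if $g$ is bounded by a polynomial.
\end{theorem}

The negative direction holds for every representation of hypotheses.

\subsection{Simpler hypotheses do not suffice}

The next two results hold even with finitely many classes. The first counts only the symbols that the learner writes, so a SAT solver does not help.

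\begin{theorem}[Appendix~\ref{prf:dfa}]\label{th:dfa}
Consider a learner whose hypotheses are DFAs. For infinitely many $n$, there is a reversible $(n,0)$-tame teacher with $|\Sigma|\le n$ on which it runs for $n^{\Omega(\log n/\log\log n)}$ steps while receiving only counterexamples of length $O(\log^2n)$.
\end{theorem}

\begin{theorem}[Appendix~\ref{prf:xor}]\label{th:xor}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time learner for all $(n,0)$-tame teachers has xor automata as hypotheses.
\end{theorem}

Table~\ref{tab:summary} gathers these results and Theorem~\ref{th:main}.

\begin{table}
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|}
\hline
Hypotheses & Reversible teachers & All teachers\\\hline
DFAs & no & no\\
Xor automata & yes & no, unless $\mathrm{P}=\mathrm{NP}$\\
Affine acceptors & yes & yes\\\hline
\end{tabular}
\caption{Is there a polynomial-time learner for teachers of polynomial growth?}\label{tab:summary}
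\end{table}

\section{Conclusion and Further Developments}

We determined which growth bounds allow polynomial-time learning from an inductive teacher. Under these bounds the learner needs no SAT solver, but it must give up DFAs as hypotheses. The same method computes regular invariants in polynomial time from reachability queries.

Our polynomials have large degrees, and we have not implemented \laff{}. Lowering the threshold $\ell_0=O(n^5)$ would be the first step towards a practical version. Moreover, many systems have exponential growth and are not covered. Our proofs only need a testable equivalence of polynomial growth such that \emph{some} small target is a union of its classes. It would be useful to derive such an equivalence automatically when that of the teacher is too fine.

\begin{thebibliography}{99}
\bibitem{Angluin87} Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2), 87--106 (1987)
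\bibitem{Angluin90} Angluin, D.: Negative results for equivalence queries. Mach. Learn. 5, 121--150 (1990)
\bibitem{AKST97} Angluin, D., Kri\c{k}is, M., Sloan, R.H., Tur\'an, G.: Malicious omissions and errors in answers to membership queries. Mach. Learn. 28, 211--255 (1997)
\bibitem{ALMSS98} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3), 501--555 (1998)
\bibitem{BBBKV00} Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. J. ACM 47(3), 506--530 (2000)
\bibitem{BV96} Bergadano, F., Varricchio, S.: Learning behaviors of automata from multiplicity and equivalence queries. SIAM J. Comput. 25(6), 1268--1280 (1996)
\bibitem{BO01} Bshouty, N.H., Owshanko, A.: Learning regular sets with an incomplete membership oracle. In: COLT, pp. 574--588 (2001)
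\bibitem{CHLR17} Chen, Y.F., Hong, C.D., Lin, A.W., R\"ummer, P.: Learning to prove safety over parameterised concurrent systems. In: FMCAD, pp. 76--83 (2017)
\bibitem{CEI96} Clegg, M., Edmonds, J., Impagliazzo, R.: Using the Groebner basis algorithm to find proofs of unsatisfiability. In: STOC, pp. 174--183 (1996)
\bibitem{CEKW24} Czerner, P., Esparza, J., Krasotin, V., Welzel-Mohr, C.: Computing inductive invariants of regular abstraction frameworks. In: CONCUR, pp. 19:1--19:18 (2024)
\bibitem{FISS20} Feldman, Y.M.Y., Immerman, N., Sagiv, M., Shoham, S.: Complexity and information in invariant inference. Proc. ACM Program. Lang. 4(POPL), article 5 (2020)
\bibitem{GLMN14} Garg, P., L\"oding, C., Madhusudan, P., Neider, D.: ICE: A robust framework for learning invariants. In: CAV, pp. 69--87 (2014)
\bibitem{GLP06} Grinchtein, O., Leucker, M., Piterman, N.: Inferring network invariants automatically. In: IJCAR, pp. 483--497 (2006)
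\bibitem{Karr76} Karr, M.: Affine relationships among variables of a program. Acta Inform. 6, 133--151 (1976)
\bibitem{LSV26} Laumen, J., Snel, L., Vaandrager, F.: An $L^{\#}$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294 (2026)
\bibitem{MWSKF23} Moeller, M., Wiener, T., Solko-Breslin, A., Koch, C., Foster, N., Silva, A.: Automata learning with an incomplete teacher. In: ECOOP, pp. 21:1--21:30 (2023)
\bibitem{NJ13} Neider, D., Jansen, N.: Regular model checking using solver technologies and automata learning. In: NFM, pp. 16--31 (2013)
\bibitem{Raz98} Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3), 763--803 (1998)
\bibitem{RS93} Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. 103(2), 299--347 (1993)
\bibitem{Shirshov57} Shirshov, A.I.: On rings with identity relations. Mat. Sb. 43, 277--283 (1957)
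\bibitem{SPJ26} Stan, D., Pommellet, A., Jacquot, J.: Automata learning with an incomplete but inductive teacher. arXiv:2602.21073 (2026)
\bibitem{VG09} Vuillemin, J., Gama, N.: Compact normal form for regular languages as xor automata. In: CIAA, pp. 24--33 (2009)
\end{thebibliography}

\appendix

\section{Analyzing the Tracker}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{prf:rank}

\begin{proof}
Add the columns of $A$ one at a time. Each raises the rank by at most $d$, so the rank rises at columns $s_1<\dots<s_h$ with $h>Rd$. At column $s_j$ the space of linear relations between the rows shrinks. Gaussian elimination therefore finds a combination $\rho_j$ of rows that is zero on all columns before $s_j$ and has an entry $z_j\ne0$ at $s_j$.

Suppose that $\rk\lambda(A)\le R$. The matrix $(\lambda(\rho_j[s_i]))_{j,i}$ then has rank at most $R$. It is triangular, with diagonal $(\lambda(z_j))_j$. Hence $\lambda(z_j)\ne0$ for at most $R$ indices $j$.

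Remove from the family $(z_j)_{j\le h}$ a maximal independent subfamily, and do this $R$ times in succession. At most $Rd$ members are removed, so some member $z$ remains. This choice does not depend on $\lambda$. By maximality, $z$ is in the span of each removed subfamily. If $\lambda(z)\ne0$, each of these $R$ subfamilies has a member on which $\lambda$ is non-zero. Together with $z$ this gives $R+1$ indices, a contradiction.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tracker}}\label{prf:tracker}

\begin{proof}
Each word added to $P$ raises $\rk A$, and new columns never lower it. Thus $|P|\le\rk A+1$, which bounds the size of $W$. As $P$ is prefix-closed, it also bounds the length of the words of $P$.

Suppose that $W$ errs on $w=a_1\cdots a_\ell$. For $0\le i\le\ell$, let
\[\theta_i=\textstyle\sum_{p\in P}(\alpha M_{a_1\cdots a_i})_p\,\psi(p\,a_{i+1}\cdots a_\ell).\]
Then $\theta_0=\psi(w)\ne W(w)=\theta_\ell$, so $\theta_{i-1}\ne\theta_i$ for some $i$. With $a=a_i$ and $s=a_{i+1}\cdots a_\ell$,
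\[\theta_{i-1}-\theta_i=\textstyle\sum_p(\alpha M_{a_1\cdots a_{i-1}})_p\bigl(\psi(pas)-\sum_qM_a[p,q]\,\psi(qs)\bigr).\]
Hence $s$ satisfies~\eqref{eq:break}, and it is found by trying all suffixes.

Before $s$ is added, the rows of $P\cup P\Sigma$ span a space of dimension $\rk A$. By~\eqref{eq:break}, the new column destroys a linear relation between these rows, so the dimension grows. After closing, the rows of the new $P$ span them all. Each word correction therefore raises $\rk A$ or causes a restart. It follows that at most $Rd^2+1$ corrections are received for each value of $Z$. Each restart enlarges $Z$, and no correction exists once $Z=\F^d$. This gives the bounds on corrections and on time.

Finally, suppose that $\lambda$ vanishes on $Z$ and that $\lambda\circ\varphi$ has a xor automaton $(\alpha',M',\beta')$ of size at most $R$. Then $\lambda$ is a form on $\F^d/Z$, and $\lambda(A)[p,s]=(\alpha'M'_p)(M'_s\beta')$. So $\rk\lambda(A)\le R$, and $\lambda$ vanishes on the vector given by Lemma~\ref{lem:rank}. The last claim follows by induction on the restarts.\qed
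\end{proof}

\section{Shortening Long Words}

\subsection{Proofs of Lemmas~\ref{lem:power} and~\ref{lem:variants}}\label{prf:words}

\begin{proof}[of Lemma~\ref{lem:power}]
In a DFA with at most $n$ states, the state reached by $yx^i$ is periodic for $i\ge n$, with some period $p\le n$. Let $X$ act on sequences as the shift. The sequence $(T(yx^iy'))_{i\ge0}$ is annihilated by $X^n(X^p-1)$, and hence by its multiple $X^D+\sum_{i<D}\pi_iX^i$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:variants}]
Write $u[\sigma\gets\tau]=g_0x_1g_1\cdots x_kg_k$, where the words $g_i$ depend only on $\sigma$ and the window contents $x_i$ depend only on $\tau$. With the matrices of a DFA for $T$,
\[T(u[\sigma\gets\tau])=\alpha M_{g_0}M_{x_1}M_{g_1}\cdots M_{x_k}M_{g_k}\beta .\]
Expand this by choosing one entry in each $M_{x_i}$. We get at most $n^{2k}$ terms, each a function of $\tau$ times a function of $\sigma$. This proves the rank bound.

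Suppose that windows $j<j'$ of a block have equal contents, and let $p=j'-j<n^3$. Then window $j$ has period $p$ and length $Dn^3\ge Dp$, so it starts with a $D$-th power. Thus, if $u$ is not reducible, the windows of each block are distinct and the map $\tau\mapsto x_1\cdots x_k$ is injective. Order the tuples by the lexicographic order of their images.

Let $\tau\prec\sigma$, and let $i$ be the first index at which they differ. Then $u[\sigma\gets\tau]$ agrees with $u$ before window $\sigma_i$ of block $i$, and has a smaller word in that window.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:short}}\label{prf:short}

\begin{proof}
\emph{The blocks fit.} We have $D+1\le3n^2$ and $k\le3+2c\log_n(L+1)$. Write $L=xn^5$ with $x\ge1$, so that $\log_n(L+1)\le6+\log_2x$. Then $k(D+1)n^3\le L$ as soon as $9+6c(6+\log_2x)\le x$. Choose an integer $C\ge1$ such that this holds for all $x\ge C$.

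\emph{Each step is defined.} At most $r$ classes meet $\Sigma^L$, so $\varphi_L$ is defined. Inside the loop, if $W$ does not err on $w$, then $W(w)\notin Y/Z$, so $u$ exists.

Suppose that the last branch is reached, and let $A$ be its matrix. Then $u$ is not reducible and $W$ is right on all its variants. By Lemma~\ref{lem:variants} and the minimality of $u$, we have $A[\tau,\sigma]\in Y/Z$ whenever $\tau\prec\sigma$. The diagonal entries equal $W(u)\notin Y/Z$. Take a linear form $\xi$ that vanishes on $Y/Z$ but not on $W(u)$. Then $\xi(A)$ is triangular with unit diagonal, so the rows of $A$ are independent. Hence $\rk A=n^{3k}>n^{2k}r^2$, and Lemma~\ref{lem:rank} applies.

\emph{The output is correct.} Let $T$ be admissible. Let $\lambda$ send the unit vector of each class to the value of $T$ on that class. Then $\lambda\circ\varphi_L=T\cap\Sigma^L$. This language has a xor automaton of size $n(L+1)$, whose states pair a state of the DFA with a position.

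We claim that $\lambda$ always vanishes on $Z$. By Lemma~\ref{lem:tracker}, it suffices to check the vector corrections in turn. In the last branch, $\lambda(A)=(T(u[\sigma\gets\tau]))_{\tau,\sigma}$ has rank at most $n^{2k}$ by Lemma~\ref{lem:variants}. So $\lambda$ vanishes on the vector given by Lemma~\ref{lem:rank}, as required.

On exit, therefore, $T(w)=\sum_{v\in V'}T(v)$. Each $v\in V'$ is reducible and has length $L$, so Lemma~\ref{lem:power} replaces it by shorter words. The run does not depend on $T$.

\emph{The time is polynomial.} The space $Y$ never shrinks, and each addition to $V$ enlarges it. So there are at most $r$ additions. Every other iteration is a correction, and Lemma~\ref{lem:tracker} bounds their number. Since $n^k\le nr^2$, the matrix of variants has order at most $n^3r^6$.

It remains to compute $u$. Let $B_0$ be the space of scalar columns $\xi(\beta)$, where $\xi$ ranges over the forms that vanish on $Y/Z$, and let $B_{i+1}=\sum_aM_aB_i$. A word $y$ is a prefix of some $v\in\Sigma^L$ with $W(v)\notin Y/Z$ exactly when $\alpha M_y$ is not orthogonal to $B_{L-|y|}$. We can thus choose the letters of $u$ from left to right.\qed
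\end{proof}

\subsection{Proof of Corollary~\ref{cor:phi}}\label{prf:phi}

\begin{proof}
At most $d$ classes contain a word of length at most $\ell_0$. Number them as they are encountered, and map each such word to the unit vector of its class.

Let $|w|>\ell_0$. If a word with the same length and class already has a value, reuse it. Otherwise apply Theorem~\ref{th:short} and set $\varphi(w)=\sum_i\varphi(v_i)$ recursively. Values never change once assigned. To evaluate words of length at most $L$, we call Algorithm~\ref{algo:short} at most $L\gamma(L)$ times in total, so the time is polynomial.

Given an admissible $T$, let $\lambda$ send the unit vector of each numbered class to the value of $T$ on it. Then $T(w)=\lambda(\varphi(w))$ by induction on $|w|$.\qed
\end{proof}

\section{Termination and Correctness}

\subsection{Proof of Theorem~\ref{th:main}}\label{prf:main}

\begin{proof}
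Assume first that $n$ is known. Let $T$ be a target with at most $n$ states. It is admissible, so $T=\lambda\circ\varphi$ by Corollary~\ref{cor:phi}, and $\lambda$ vanishes on $Z$ by Lemma~\ref{lem:tracker}.

We show by induction that $X\subseteq T$. This inclusion implies that $\lambda=1$ on $U$. Suppose that $W$ is right on the words of a counterexample. Any of these words that is in $H$ is then in $T$. So a simple counterexample must lie in $T\setminus H$. For an inductive counterexample $(w_1,w_2)$, we get $w_1\in T$ and hence $w_2\in T\setminus H$. In both cases the last branch of Algorithm~\ref{algo:main} is defined and adds a word of $T$.

The image of this word under $\varphi$ is outside the affine hull of $\varphi(X)$, so this branch is taken at most $d+1$ times. With Lemma~\ref{lem:tracker}, the number of validity queries is at most $d(nd^2+1)+d+2$, and $W$ has size at most $nd^2+1$. Here $d=O(n^{5c+1})$. The time bound follows from Lemma~\ref{lem:tracker} and Corollary~\ref{cor:phi}.

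\emph{Reversible teachers.} Replace $X$ by a system of affine equations on a linear form $\mu$, initially empty. Choose a solution that vanishes on $Z$, and submit the xor automaton $\mu\circ W$. If $W$ errs on a word of the counterexample, correct it. Otherwise add the equation $\mu(\varphi(w))=\MEM(w)$ or $\mu(\varphi(w_1))=\mu(\varphi(w_2))$. The form $\lambda$ satisfies the new equation and the current $\mu$ does not. The affine space of solutions shrinks, which can happen at most $d+1$ times.

\emph{Unknown $n$.} Abandon a guess when more classes appear than it allows, or when a step is impossible. The latter means that there is no word to add to $X$, or no solution $\mu$. The counting arguments for the tracker and for Algorithms~\ref{algo:short} and~\ref{algo:main} do not use $T$. Each guess therefore ends within its own polynomial bounds, by success or by being abandoned. The first guess that is at least $n$ succeeds, if no earlier one does.\qed
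\end{proof}

\subsection{Proof of Theorem~\ref{th:rmc}}\label{prf:rmc}

\begin{proof}
Assume that $n$ is known, and let $T=\lambda\circ\varphi$ be an invariant with at most $n$ states. Run the tracker for $\varphi$ with bound $n$. Let $W$ be its current automaton, of size $N$, and identify $\F^d/Z$ with $\F^e$. For a word $x$, define the linear polynomial $f_x=\sum_{i=1}^eW(x)_iX_i$. As $\lambda$ vanishes on $Z$, we may view it as a point of $\F^e$. Then $f_x(\lambda)=T(x)$ whenever $W$ is right on $x$. The \emph{constraints} are the polynomials
\[1+f_x\quad(x\in S_0),\qquad f_x\quad(x\in S_b),\qquad f_x(1+f_y)\quad(x\hookrightarrow y).\]

\emph{Spanning the constraints.} The polynomial $f_x(1+f_y)$ is a linear function of the tensor $(1,\alpha M_x)\otimes(1,\alpha M_y)$. Appending a pair of letters to $(x,y)$ acts linearly on this tensor. For each state of the transducer, keep a list of pairs $(x,y)$ that lead to it and have independent tensors. Start with $(\varepsilon,\varepsilon)$ at the initial states. Extend each listed pair along each transition, and keep the result if its tensor is independent of those listed at the new state.

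At most $t(N+1)^2$ pairs are kept, and their lengths are less than that number. By induction on length, the tensors listed at a state span those of all pairs that lead to it. So the pairs listed at final states span the third family of constraints. The same procedure handles $S_0$ and $S_b$. Call the words listed at final states \emph{witnesses}.

If $W$ errs on a witness, correct it and compute the witnesses again. By Lemma~\ref{lem:tracker}, after polynomially many rounds $W$ is right on all its witnesses. Since $T$ is an invariant, their constraints vanish at $\lambda$. By linearity all constraints vanish at $\lambda$, even though $W$ may err elsewhere.

\emph{Building the invariant.} Let $J$ be the least space of polynomials that contains the constraints, and that contains $X_1f,\dots,X_ef$ for each of its elements $f$ of degree at most $1$. Its elements have degree at most $2$, so its dimension is at most $(e+1)^2$, and saturation computes it in polynomial time. All elements of $J$ vanish at $\lambda$, so $1\notin J$. Define
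\[I=\{x\mid 1+f_x\in J\}.\]
This is the language of $(W,U)$, where $U=\{y\in\F^e\mid 1+\sum_iy_iX_i\in J\}$ is affine or empty.

The first family of constraints gives $S_0\subseteq I$. If $x\in I\cap S_b$, then $1=(1+f_x)+f_x\in J$, which is false. Finally, let $x\in I$ and $x\hookrightarrow y$. The closure rule gives $(1+f_x)(1+f_y)\in J$. Adding the constraint $f_x(1+f_y)$ yields $1+f_y\in J$, so $y\in I$.

This argument uses only that $1\notin J$, which can be checked from $W$ and the RTS without queries. If $n$ is unknown, double the guess whenever too many classes appear or the final space $J$ contains $1$.\qed
\end{proof}

\section{Proofs of the Lower Bounds}

The transition relations below are finite, and therefore regular. To \emph{link} two words is to add steps between them in both directions.

\subsection{Proof of Theorem~\ref{th:growth}}\label{prf:growth}

\begin{proof}
Theorem~\ref{th:main} gives one direction. For the other, let $3\le h\le2^\ell$. We build an RTS while answering the learner. Initially the first $h$ words of $\{0,1\}^\ell$ are \emph{live}, and all other words are bad. A word that is \emph{retired} stops being live and never receives another link. Repeated queries get their earlier answers.

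On $\MEM(w,A)$, retire $w$ if it is live, and answer according to the current system. On $\VAL(H)$, apply the first possible case and retire the words returned.
\begin{enumerate}
\item If the least live word is outside $H$, make it initial and return it.
\item If the greatest live word is in $H$, make it bad and return it.
\item Otherwise there are consecutive live words $u<v$ with $u\in H$ and $v\notin H$. Link them and return $(u,v)$.
\end{enumerate}
Earlier answers remain correct. Each query retires at most two words, so after $\lfloor(h-1)/2\rfloor$ queries some word $\theta$ is still live. All initial words precede $\theta$, all bad words of length $\ell$ follow it, and no link crosses it. Hence $\{x\in\{0,1\}^\ell\mid x\le\theta\}$ is an invariant. It has a DFA with at most $2\ell+2$ states.

All the counterexamples have length $\ell$. The growth is $1$ below length $\ell$ and at most $h+2$ from then on. Take $h=\min(g(\ell)-2,2^\ell)$. If $g$ is not polynomially bounded, the number of queries is not polynomially bounded in $\ell$.\qed
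\end{proof}

\subsection{Proof of Theorem~\ref{th:dfa}}\label{prf:dfa}

\begin{proof}
Let $q$ be a large power of $2$. Set $k=(\log_2q)^2$, $j=\lfloor\log_{k+1}q\rfloor$, $n=(k+3)q$ and $\Sigma=[1..q]$. A word is \emph{well-formed} if it is $u\cdot i\cdot a$ with $u=u_1\cdots u_k\in\Sigma^k$, $i\in[1..k]$ and $a\in\Sigma$. Its \emph{color} is $(i,a)$ if $u_i=a$, and $(i,a-1)$ otherwise.

In the system $\mathcal R$, words of color $(i,q)$ are initial. Ill-formed words and words of color $(i,0)$ are bad. Any two words of the same color $(i,b)$ with $0<b<q$ are linked.

\emph{Every DFA $H$ with fewer than $2^k$ states has a well-formed counterexample in $\mathcal R$.} Otherwise $H$ is constant on each color, with value $0$ on $(i,0)$ and $1$ on $(i,q)$. For each $i$, pick $a_i$ such that $H$ is $0$ on $(i,a_i-1)$ and $1$ on $(i,a_i)$. Then $H$ accepts $u\cdot i\cdot a_i$ exactly when $u_i=a_i$. So the words $u$ lead to at least $2^k$ distinct states.

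\emph{Nearby systems have small invariants.} For $x\in\Sigma^k$, call $u\cdot i\cdot a$ \emph{$x$-exceptional} if $u$ agrees with $x$ in more than $j$ positions. Obtain $\mathcal R_x$ from $\mathcal R$ by making the $x$-exceptional words bad, non-initial and unlinked. The well-formed, non-exceptional words whose color $(i,b)$ satisfies $b\ge x_i$ form an invariant of $\mathcal R_x$.

The condition $b\ge x_i$ means that $a>x_i$ or $a=x_i=u_i$. While reading $u$, a DFA need only store its position and the set of agreements with $x$. This takes at most $(k+1)^{j+1}\le(k+1)q$ states, and $2k+2$ further states handle the rest of the word. There are at most $kq+2$ classes. The teacher of $\mathcal R_x$ is thus reversible and $(n,0)$-tame.

\emph{The learner cannot tell them apart.} Run it for $Q<\min\bigl(2^k,\frac12(q/k)^{j+1}\bigr)$ steps on $\mathcal R$. Its hypotheses have fewer than $2^k$ states, so we can always return well-formed counterexamples. At most $2Q$ words occur in the queries and answers. Each is $x$-exceptional for at most a fraction $\binom{k}{j+1}q^{-j-1}\le(k/q)^{j+1}$ of all $x$. For some $x$, therefore, none of them is exceptional. All the answers are then correct for $\mathcal R_x$, and the learner has not finished. Both terms of the minimum are $n^{\Omega(\log n/\log\log n)}$, and the counterexamples have length $k+2$.\qed
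\end{proof}

\subsection{Proof of Theorem~\ref{th:xor}}\label{prf:xor}

An instance of Label Cover is a bipartite graph with a map $\pi_e:[1..q]\to[1..q]$ on each edge $e=(v,v')$, oriented from left to right. A labeling $a$ of the vertices satisfies $e$ if $\pi_e(a(v))=a(v')$. For every $\epsilon>0$ there is a $q$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\epsilon$ of them~\cite{ALMSS98,Raz98}.

\begin{proof}
Suppose that such a learner runs in time $(n+|\Sigma|+m)^K$ for an integer $K\ge1$. Take the $q$ given by $\epsilon=(3K)^{-2}$. Consider an instance with vertex set $\Sigma=[1..p]$. By adding isolated vertices, we may assume that $p$ is large in terms of $q$ and $K$.

\emph{The system.} A word is well-formed if it is $vxy$ with $v\in\Sigma$ and $x,y\in\Sigma^q$. Its color is $(v,B)$, where $B=\{i\mid x_i=y_i\}$. Words with $B=[1..q]$ are initial. Ill-formed words and words with $B=\emptyset$ are bad. A word of color $(v,B)$ has a step to every word of color $(v,B')$ with $B\subseteq B'$. For each edge $e=(v,v')$, it also has a step to every word of color $(v',\pi_e(B))$.

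No step empties $B$, so the system is safe. It has at most $2^qp+1$ classes. If a labeling $a$ satisfies all edges, the words whose color satisfies $a(v)\in B$ form an invariant. A DFA for it stores $a(v)$, its position and one letter, and so has $O(q^2p)$ states. In that case the teacher is $(p^2,0)$-tame.

\emph{The reduction.} Simulate the learner for $p^{3K}$ steps, answering membership queries by graph search. For each hypothesis $H$, test by enumeration whether $H\cap\Sigma^{2q+1}$ is an invariant. If it is, accept. Otherwise return a counterexample of length $2q+1$. A violated step $w_1\hookrightarrow w_2$ provides one: it is $w_2$ if $\MEM(w_1)=1$, $w_1$ if $\MEM(w_1)=0$, and $(w_1,w_2)$ otherwise. As $q$ is constant, this takes polynomial time. By the time bound of the learner, we accept every satisfiable instance.

\emph{Soundness.} Suppose that we accept a xor automaton $H$, necessarily of size at most $p^{3K}$. It takes a constant value $f_v(B)$ on each color $(v,B)$. Each $f_v$ is monotone, with $f_v(\emptyset)=0$ and $f_v([1..q])=1$. Let $B_v$ be a minimal set with $f_v(B_v)=1$, and let $B'_v$ be a minimal set with $f_v([1..q]\setminus B'_v)=0$. Both are non-empty.

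The matrix $(H(vxy))_{x,y}$ has rank at most $p^{3K}$. Consider two of its submatrices.
\begin{itemize}
\item Fix $x_i=1$ and $y_i=2$ outside $B_v$. This leaves an identity matrix of order $p^{|B_v|}$.
\item Fix $x_i=y_i=1$ outside $B'_v$. An entry is now $0$ exactly when $x_i\ne y_i$ for all $i\in B'_v$. Adding the all-ones matrix gives a tensor power of the $p\times p$ inequality matrix, which has rank at least $p-1$. So this submatrix has rank at least $(p-1)^{|B'_v|}-1$.
\end{itemize}
As $p$ is large, $|B_v|$ and $|B'_v|$ are at most $3K$.

For each edge $e=(v,v')$ we have $f_{v'}(\pi_e(B_v))=1$, so $\pi_e(B_v)$ meets $B'_{v'}$ by monotonicity. Label each left vertex $v$ uniformly at random from $B_v$, and each right vertex $v'$ from $B'_{v'}$. Every edge is satisfied with probability at least $(3K)^{-2}=\epsilon$. Some labeling therefore satisfies a fraction $\epsilon$ of the edges. The reduction decides the gap problem, so $\mathrm{P}=\mathrm{NP}$.\qed
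\end{proof}

\end{document}
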